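# A comparison proof of the accuracy of variational predictive resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational predictive resampling (VPR) approximates a Bayesian posterior by imputing future data from variational predictives. Battaglia et al. proved that, in the Gaussian location model, the Kullback–Leibler divergence between the mean-field VPR limit and the exact posterior is $O(n^{-2})$. Their proof writes the limiting covariance as a matrix series and estimates its terms. We give a short proof that never computes this covariance. VPR and exact Bayesian resampling apply the same affine map to independent Gaussian residuals, whose covariances agree within a factor $1+d/n$ in dimension $d$. The outputs inherit this factor, so the divergence is at most $d^3/(2n^2)$ for every sample size and every observation covariance. The same argument covers linear regression. We also shorten the proof of their bound on how far a general variational predictive sequence is from a martingale.

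## 1 Introduction

Bayesian inference describes parameter uncertainty through a posterior distribution, which is often expensive to sample. Variational inference (VI) replaces it by the member of a tractable family that is closest in Kullback–Leibler divergence (KLD) [4]. The mean-field (MF) family is particularly cheap, but it discards all dependence between coordinates.

Predictive resampling [7] obtains parameter draws in another way, by simulating the unobserved data and estimating the parameter from the completed sample. Battaglia et al. [2] drive this simulation with MF variational predictives and call the method variational predictive resampling (VPR). Their main guarantee [2, Theorem 3.5] is that VPR restores the lost dependence in the Gaussian location model. Its limiting law $\pi_\infty$ satisfies

$$
\mathrm{KL}\left[\pi_\infty(\cdot\mid y_{1:n})\,\|\,\pi(\cdot\mid y_{1:n})\right]=O(n^{-2}),\tag{1}
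$$

although the KLD of MF-VI itself has a positive limit when the observation covariance is not diagonal.

VPR was motivated by Doob's observation [5] that resampling with exact Bayesian predictives returns the exact posterior. The proof of (1) in [2] does not use this observation and proceeds by direct calculation. In this paper we turn the motivation into a proof. One inequality between the two resampling schemes gives both the existence of the VPR limit and its accuracy, with an explicit constant. No result of [2] is assumed.

Section 2 fixes the setting. Section 3 states the results and relates them to earlier work, and Section 4 concludes. Appendix A contains the proofs, with that of (1) in Appendix A.2.

## 2 Background

### 2.1 Bayesian inference

Given a likelihood $p(y\mid\theta)$ and a prior on $\theta\in\mathbb R^d$, write $\pi(\cdot\mid y_{1:k})$ for the posterior after $k$ observations. The *Gaussian location model* has likelihood $\mathcal N(\theta,A)$, with $A$ known and positive definite, and prior $\mathcal N(0,I)$. With $B=A^{-1}$, its posterior is $\mathcal N(m_k,\Sigma_k)$, where

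$$
\Sigma_k=(I+kB)^{-1},\qquad m_k=\Sigma_kB\sum_{j\le k}y_j .
$$

We write $C\preceq D$ when $D-C$ is positive semidefinite.

### 2.2 Variational inference

VI chooses $\lambda$ to minimise $\mathrm{KL}[q_\lambda\,\|\,\pi(\cdot\mid y_{1:k})]$ and predicts with $\tilde p_\lambda(y)=\int p(y\mid\theta)q_\lambda(\theta)\,d\theta$. For a Gaussian posterior and $q_\lambda=\mathcal N(m,\operatorname{diag}s)$, twice this KLD equals, up to a constant,

$$
(m-m_k)^\top\Sigma_k^{-1}(m-m_k)+\sum_j\left\{(\Sigma_k^{-1})_{jj}s_j-\log s_j\right\}.
$$

The MF optimum is therefore $\mathcal N(m_k,S_k)$, where $S_k$ is diagonal with entries $1/(\Sigma_k^{-1})_{jj}$. In particular,

$$
\operatorname{tr}(\Sigma_k^{-1}S_k)=d.\tag{2}
$$

### 2.3 Predictive resampling

The observed data $y_{1:n}$ are fixed throughout, and $y_k$ for $k>n$ denotes an imputed observation. For $k=n,n+1,\dots$, VPR fits $\hat\lambda_k$ to $y_{1:k}$ and draws $y_{k+1}\sim\tilde p_{\hat\lambda_k}$. It returns the limit $\theta_{n,\infty}$ of the maximum likelihood estimates, and $\pi_\infty(\cdot\mid y_{1:n})$ is the law of this limit. In the location model these estimates are the sample means $\bar y_k=k^{-1}\sum_{j\le k}y_j$ (see also Remark A.1).

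For that model, let $Q$ be the law of the imputed sequence under MF VPR. Let $P$ be its Bayesian law: draw $\theta\sim\mathcal N(m_n,\Sigma_n)$, and then draw $y_{n+1},y_{n+2},\dots$ independently from $\mathcal N(\theta,A)$. The one-step predictives are

$$
y_{k+1}\mid y_{1:k}\sim
\begin{cases}
\mathcal N(m_k,\,A+\Sigma_k)&\text{under }P,\\
\mathcal N(m_k,\,A+S_k)&\text{under }Q.
\end{cases}\tag{3}
$$

## 3 Guarantees for variational predictive resampling

### 3.1 Theoretical validity

Besides (1), Battaglia et al. prove one other theorem, which applies to general variational families. We include a short proof for completeness. Section 3.2 does not depend on it.

Write $\mathbb E_k$ for expectation given $y_{1:k}$ and set

$$
\xi_k=\frac12\int\left|\mathbb E_k\,\tilde p_{\hat\lambda_{k+1}}(y)-\tilde p_{\hat\lambda_k}(y)\right|dy .
$$

By definition, the imputed sequence is then $(\xi_k)$-*almost conditionally identically distributed* [3], and the task is to bound $\xi_k$. As is implicit in [2], we take the domain of $\lambda$ to be convex and $\Delta_k=\hat\lambda_{k+1}-\hat\lambda_k$ to have a conditional mean. Absolute values of vectors are taken entrywise, and $0\cdot\infty=0$.

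**Theorem 3.1** ([2, Theorem 3.1]). *Let $\tilde p_\lambda(y)$ be twice continuously differentiable in $\lambda$. Let $\kappa_\lambda(y)$ be the eigenvalue of $\nabla_\lambda^2\tilde p_\lambda(y)$ of largest modulus, and put $H(\lambda)=\int|\kappa_\lambda(y)|\,dy$. Then, almost surely,*

$$
\xi_k\le\frac12\left(\int\left|\nabla_\lambda\tilde p_{\hat\lambda_k}(y)\right|dy\right)^{\!\top}\left|\mathbb E_k\Delta_k\right|
+\frac14\sqrt{\mathbb E_k\left[H(\lambda^\dagger)^2\right]}\sqrt{\mathbb E_k\|\Delta_k\|^4},
$$

*where $\lambda^\dagger=\hat\lambda_k+t\Delta_k$ for some $t\in[0,1]$ depending only on $y_{1:k}$.*

The proof is in Appendix A.1. Summing this bound over $k$ is the basis of the existence criterion in [2, Corollary 3.2].

### 3.2 Posterior approximation

We now take MF predictives in the Gaussian location model. Write $\pi_n=\pi(\cdot\mid y_{1:n})$ and $\pi_\infty=\pi_\infty(\cdot\mid y_{1:n})$. Theorem 3.2 is a non-asymptotic form of (1) that controls the KLD in both directions.

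**Theorem 3.2.** *For every $n\ge1$, every positive definite $A$ and all data $y_{1:n}$, the VPR sample means converge almost surely. The law $\pi_\infty$ of their limit is Gaussian, and*

$$
\mathrm{KL}[\pi_\infty\,\|\,\pi_n]+\mathrm{KL}[\pi_n\,\|\,\pi_\infty]\le\frac{d^3}{2n^2}.
$$

The proof in Appendix A.2 starts from (3). The two predictives have the same mean, and their covariances are both within a factor $1+d/n$ of $A$. A multiplicative bound on covariances survives linear maps and sums of independent vectors, so the error does not accumulate along the path. The KLD is evaluated only at the end, where it squares the relative error. The order matters: summing the one-step KLDs, each $O(k^{-2})$, would give only $O(n^{-1})$.

The argument needs no formula for how $m_k$ is updated. It therefore also applies to conjugate linear regression, which [2, Section 4.1] studies numerically.

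**Corollary 3.3.** *Let $y_j\mid\theta\sim\mathcal N(x_j^\top\theta,\sigma^2)$, with $\sigma^2$ known and a non-degenerate Gaussian prior. Suppose that the observed design $X\in\mathbb R^{n\times d}$ has rank $d$, and let $h=\max_{j\le n}x_j^\top(X^\top X)^{-1}x_j$. If MF VPR draws future covariates independently and uniformly from the rows of $X$, then its limit exists and*

$$
\mathrm{KL}[\pi_\infty\,\|\,\pi_n]+\mathrm{KL}[\pi_n\,\|\,\pi_\infty]\le\frac{d^3h^2}{2}.
$$

The proof is in Appendix A.3. For fixed $d$, the rate is again $O(n^{-2})$ when the largest leverage $h$ is $O(1/n)$.

### 3.3 Positioning in the literature

The only earlier proof of (1) that we know is in [2, Appendix A.7]. It derives a recursion for $m_k$, diagonalises $B$ to bound the increment covariances, and applies martingale convergence. It then proves a matrix identity for $\Sigma_{k-1}-\Sigma_k$, telescopes the covariance series, and estimates a remainder series. None of these steps is needed here. We retain its observation that the residuals are independent Gaussians, and we also finish with the Gaussian KLD formula.

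The closest other work is that of Agnoletto et al. [1] on martingale posteriors from recursive least squares. They represent the limit as a series of independent terms and identify the predictive variance that reproduces the conjugate Bayesian model. They also obtain a one-sided covariance ordering for constant predictive variance. Their Proposition 3 gives asymptotic equivalence of the covariances, without a rate. Fong and Yiu [6] prove a Bernstein–von Mises theorem for parametric martingale posteriors, in the sense of convergence in distribution.

The ingredients of our comparison are classical. Independent prediction residuals are the innovations of linear filtering [9], and monotonicity of a filter's covariance in the noise covariance is familiar from sensitivity analysis [8]. Identity (2) appears in [2, Appendix A.6] and [10]. The identification of the limit under $P$ is an elementary case of Doob's theorem [5]. Our contribution is to combine these facts so that the VPR limit need not be calculated.

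For Theorem 3.1 the gain is more modest, since we keep the Taylor expansion idea of [2] and [3, Proposition 1]. Expanding $\tilde p_\lambda$ rather than $q_\lambda$ removes the nested parameter integrals and the differentiation under the integral sign. The integral form of the remainder also yields an intermediate point that does not depend on the integration variable, which a pointwise Lagrange remainder does not ensure.

## 4 Discussion

In linear Gaussian models, VPR is accurate because MF-VI reproduces the predictive mean exactly and the predictive covariance up to a small relative error. That error passes to the parameter without growing, and in the location model the resulting bound is uniform in the conditioning of $A$. We have not optimised the factor $d^3$. The comparison requires a common affine predictive mean and covariances that do not depend on the responses, so it does not settle the non-conjugate question raised in [2].

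## A Proofs

### A.1 Proof of Theorem 3.1

Fix $y_{1:k}$. Write $\lambda=\hat\lambda_k$ and $\Delta=\Delta_k$, and let $a$ be the first term of the claimed bound. Taylor's formula gives

$$
\left|\tilde p_{\lambda+\Delta}(y)-\tilde p_\lambda(y)-\nabla_\lambda\tilde p_\lambda(y)^\top\Delta\right|
\le\|\Delta\|^2\int_0^1(1-t)\,|\kappa_{\lambda+t\Delta}(y)|\,dt .
$$

Take $\mathbb E_k$, integrate over $y$ and use Tonelli's theorem to obtain

$$
\xi_k\le\int_0^1 2(1-t)\left\{a+\tfrac14\,\mathbb E_k\left[H(\lambda+t\Delta)\|\Delta\|^2\right]\right\}dt .
$$

Since $2(1-t)$ is a probability density and $\xi_k$ is finite, the expression in braces is at least $\xi_k$ for some $t$. Apply the Cauchy–Schwarz inequality at that $t$. ∎

### A.2 Proof of Theorem 3.2

Fix $n$ and put $c=1+d/n$.

**Comparing the predictives.** Let $k\ge n$, and let $C$ be either $\Sigma_k$ or $S_k$. In both cases $\operatorname{tr}((I+kB)C)=d$, using (2) for $S_k$. The positive definite matrix $B^{1/2}CB^{1/2}$ thus has trace, and hence every eigenvalue, at most $d/n$. Therefore

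$$
A\preceq A+C\preceq cA.\tag{4}
$$

**Comparing the paths.** By (3), the residual $e_k=y_{k+1}-m_k$ has a centred Gaussian conditional law that does not depend on the past. The residuals are therefore independent under both $P$ and $Q$. Since $m_k$ is affine in $y_{1:k}$, induction shows that every $y_k$ is an affine function of the earlier residuals, and it is the same function under both laws.

Any vector $Z$ that is linear in finitely many observations is thus a finite sum $z+\sum_kL_ke_k$, with non-random $z$ and $L_k$. It is Gaussian with mean $z$ under both laws, and (4) gives

$$
c^{-1}\operatorname{Cov}_P(Z)\preceq\operatorname{Cov}_Q(Z)\preceq c\operatorname{Cov}_P(Z).\tag{5}
$$

**Passing to the limit.** Under $P$, the vectors $y_j-\theta$ for $j>n$ are i.i.d. $\mathcal N(0,A)$, so $\mathbb E_P\|\bar y_k-\theta\|^2=O(1/k)$. By (5) and the equality of means,

$$
\mathbb E_Q\|\bar y_k-\bar y_l\|^2\le c\,\mathbb E_P\|\bar y_k-\bar y_l\|^2=O(1/k)\qquad\text{uniformly in }l\ge k.
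$$

Hence $\bar y_k$ has a limit $\theta_{n,\infty}$ in $L^2(Q)$. The error $\bar y_k-\theta_{n,\infty}$ is Gaussian with second moment $O(1/k)$, so its fourth moment is $O(1/k^2)$. This is summable, and the convergence is therefore also almost sure.

Now take $Z=\bar y_k$ in (5) and let $k\to\infty$. As $\theta\sim\mathcal N(m_n,\Sigma_n)$ under $P$, we obtain

$$
\pi_\infty=\mathcal N(m_n,V),\qquad c^{-1}\Sigma_n\preceq V\preceq c\,\Sigma_n .
$$

**Bounding the KLD.** The eigenvalues $r_1,\dots,r_d$ of $\Sigma_n^{-1}V$ lie in $[1/c,c]$. The Gaussian formula gives $\mathrm{KL}[\pi_\infty\,\|\,\pi_n]=\frac12\sum_j(r_j-1-\log r_j)$, and the reverse KLD has $1/r_j$ in place of $r_j$. Their sum is

$$
\frac12\sum_{j=1}^d\left(r_j+\frac1{r_j}-2\right)\le\frac{d\,(c-1)^2}{2c}\le\frac{d^3}{2n^2}.\qquad∎
$$

*Remark A.1.* Equation (6) of [2] defines $\theta_{n,\infty}$ as the minimiser of the limiting average negative log-likelihood, while the proof there works with the limit of the estimates, as ours does. The two agree. Up to a constant, that average at $\vartheta$ is

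$$
\tfrac12\|B^{1/2}(\vartheta-\bar y_k)\|^2+\frac1{2k}\sum_{j\le k}\|B^{1/2}(y_j-\bar y_k)\|^2 .
$$

Since $m_k=(I+A/k)^{-1}\bar y_k\to\theta_{n,\infty}$, we have $y_{k+1}-\theta_{n,\infty}=e_k+o(1)$. The variables $e_k^\top Be_k$ are independent, with bounded variances and means tending to $d$, so the second term tends to $d/2$ by the strong law. The limiting objective thus exists and has the unique minimiser $\lim_k\bar y_k$.

### A.3 Proof of Corollary 3.3

Put $G_k=\sum_{j\le k}x_jx_j^\top$. Condition on a covariate sequence for which $G_k/k\to G_n/n$, as holds almost surely. Define $P$ and $Q$ as before. The posterior is $\mathcal N(m_k,\Sigma_k)$, with $m_k$ affine in $y_{1:k}$ and with non-random $\Sigma_k^{-1}\succeq\sigma^{-2}G_n$. The two predictives are

$$
\mathcal N\left(x_{k+1}^\top m_k,\ \sigma^2+x_{k+1}^\top Cx_{k+1}\right),\qquad C\in\{\Sigma_k,S_k\}.
$$

From $\operatorname{tr}(\sigma^{-2}G_nC)\le\operatorname{tr}(\Sigma_k^{-1}C)=d$ we get $C\preceq d\sigma^2G_n^{-1}$. Both predictive variances therefore lie in $[\sigma^2,c\sigma^2]$ with $c=1+dh$, which replaces (4).

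The maximum likelihood estimate $\hat\theta_k$ is linear in the responses. Under $P$, its error $\hat\theta_k-\theta=G_k^{-1}\sum_{j\le k}x_j(y_j-x_j^\top\theta)$ has second moment $O(1/k)$. The last three steps of Appendix A.2 now apply, with $e_k=y_{k+1}-x_{k+1}^\top m_k$ and with $\hat\theta_k$ in place of $\bar y_k$. They give the bound $d(c-1)^2/2=d^3h^2/2$ for almost every covariate sequence. Since $\pi_n$ does not depend on the future covariates and the KLD is convex in each argument, the bound also holds after averaging over them. ∎
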